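# The Computational Locality of Polynomials in a Fixed Number of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In the locality-based model of coded computation, a master may inspect its $k$ inputs before choosing where the workers evaluate an unknown polynomial of degree at most $d$. Rudow, Rashmi and Guruswami showed that linear dependencies among the inputs then save a fraction of the workers. We ask how much can be saved when the inputs lie in a space of fixed dimension $m$, and which inputs are hardest. For all $d,k\ge1$ and any number $s\ge 1$ of stragglers, we show that the worker threshold is

$$\Theta_m\Big(s+\min\Big\{ks,\ \min_{1\le j\le m}(dk)^{1-1/j}\big(d^{m+1-j}+s\big)^{1/j}\Big\}\Big).$$

This holds over algebraically closed fields, over $\mathbb R$, and over finite fields that are sufficiently large in terms of $m,d,k,s$. The upper bound rests on a theorem that covers any finite set by few irreducible curves of small total degree. The lower bound shows that highly dependent inputs can need polynomially more workers than inputs in general position. Over algebraically closed fields with $s\le d$, we also determine the cost of every individual input set, up to a factor depending only on $m$.

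## I. Introduction

Coded computation protects a distributed job against slow or failed workers by evaluating the function at redundant points. For a polynomial of degree $d$, with $k$ inputs and $s$ stragglers, replication uses $k(s+1)$ workers. Lagrange Coded Computing (LCC) uses $d(k-1)+s+1$. The better of the two is optimal among linear schemes that are fixed before the inputs are seen [2].

Rudow, Rashmi and Guruswami [1] removed this restriction. They identified the required number of workers with a parameter of the Reed–Muller code, its *computational locality*. For inputs in $\mathbb F^m$ and $d=s+1$, they reduced $k(s+1)$ to about $\frac{m+1}{m+2}k(s+1)$. They also described savings from sparse dependencies and from intersecting curves. For arbitrary inputs these savings are constant factors, and no lower bound for the model was given.

We ask what the full benefit of low-dimensional inputs is, and whether dependencies among them always help. Throughout, $m$ is fixed, and the field is algebraically closed, real, or finite and sufficiently large. We make three contributions.

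First, we determine the worker threshold for all $d,k,s\geq1$, up to a factor depending only on $m$ (Theorem 2). For $d=s+1$ it is $\Theta_m(\min\{sk^{1-1/m},s^m\})$. Thus, for $k\le s^m$, *the possible saving over replication is a factor of order $k^{1/m}$*. In the plane the full answer is

$$\Theta\big(s+\min\{ks,\ \sqrt{dk(d+s)},\ d^2\}\big).$$

Second, we show that inputs in general position need $\Theta_m(s+\min\{ks,dk^{1-1/m},d^m\})$ workers (Theorem 3). This matches the worst case when $s\le d$, but can be polynomially smaller when $s>d$. The hard inputs then lie on parallel lines or flats, so *linear dependencies can make coded computation harder*.

Third, for algebraically closed fields and $s\le d$, we show that interpolation along curves, combined with replication, is optimal on every input set up to a factor depending on $m$ (Theorem 4).

We count workers only. We do not bound the master's running time or the required size of a finite field.

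## II. Background and Related Works

**Setting:** Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $m$ variables over $\mathbb F$. Given a nonempty finite set $X\subset\mathbb F^m$, the master chooses a list $Y$ of points in $\mathbb F^m$, with repetitions allowed. Each entry goes to one worker. For every $f\in\mathcal P_d$, the master must recover $f|_X$ after any $s$ answers are lost. By linearity, the definitions of [1] take the following form.

**Definition 1.** A list $Y$ is **valid** for $X$ if every $f\in\mathcal P_d$ that is nonzero on at most $s$ entries of $Y$ vanishes on $X$. The **computational locality** $L(X)$ is the least length of a valid list. The **worker threshold** is $w(d,k,s)=\max_{|X|\le k}L(X)$.

We assume $d,k,s\ge1$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m$. For a set $Z$, let $h_Z(t)$ be the dimension of the restriction of $\mathcal P_t$ to $Z$. A finite set $X$ is **$t$-independent** if $h_X(t)=|X|$. Equivalently, each $x\in X$ has a *separator* in $\mathcal P_t$, equal to $1$ at $x$ and $0$ on the rest of $X$.

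### A. Related Works

The closest works are [1] and [2]. Cramer, Xing and Yuan [3] recover several Reed–Muller symbols at once using curves of positive genus. Their curves overcome small field sizes, and their query complexity is linear in $k$.

Curves through *general* points are a classical subject [4], [5]. It is folklore that complete intersections of degree $O(k^{1-1/m})$ pass through $k$ such points. We need arbitrary point sets, and we must control the number of irreducible components as well as the degree.

Several ingredients come from elsewhere. Lemmas 1 and 2(a) are forms of the interpolation estimates of Chardin and Philippon [7]. We include proofs because we reuse the argument. The complexity of a variety, and the passage to a larger variety with the same low-degree equations, follow Walsh [8]. Our choice of vanishing orders is inspired by the balancing arguments used for joints [9], and by the duality between movable curves and divisors [10]. Our lower bound is related to the growth of Schur products of codes [11].

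### B. Coded Computation of Multivariate Polynomials

Over an infinite field, with $|X|=k$,

$$\max\{s+1,\ h_X(d)\}\ \le\ L(X)\ \le\ \min\Big\{k(s+1),\ dk+s,\ \tbinom{m+d}{m}+s\Big\}.\tag{1}$$

The lower bounds follow by taking $f=1$ and by comparing dimensions. The first two upper bounds are replication and LCC. For the third, choose points such that any $\binom{m+d}{m}$ of them are $d$-independent, and interpolate $f$ itself.

Concatenating valid lists gives a valid list for the union of the input sets. Also, a list that is valid for a maximal $d$-independent subset of $X$ is valid for $X$.

## III. Covering Input Points by Irreducible Curves

Nine general points in the plane lie on an irreducible cubic. By Bézout's theorem, $3d+s+1$ points on the cubic form a valid list, whereas LCC uses $8d+s+1$. In general, a cover by curves costs $d$ workers per unit of degree and $s+1$ workers per irreducible component. This section constructs covers for which both quantities are small.

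### A. Preliminaries

A **variety** is a closed subset of $\mathbb A^m$ that is defined and irreducible over $\mathbb F$. Its degree is the sum of the degrees of its geometric components. A field is **large** if every variety with a smooth $\mathbb F$-point has Zariski dense $\mathbb F$-points [13]. Algebraically closed fields and $\mathbb R$ are perfect and large. So are infinite ultraproducts of finite fields, because they are pseudo-algebraically closed [14].

*Unless stated otherwise, $\mathbb F$ is perfect and large*, and hence infinite. Finite fields are treated in the proof of Theorem 2.

A **usable curve** is a one-dimensional variety with infinitely many $\mathbb F$-points. A variety has **complexity at most $T$** if it is a component of the zero set of some subset of $\mathcal P_T$. We use the following standard facts.

- **Bézout's inequality.** The components of the intersection of $V$ with $c$ hypersurfaces of degree at most $b$ have total degree at most $b^c\deg V$.
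- **Chardin's bound [6].** A variety $V$ of dimension $j$ satisfies $h_V(t)\le\binom{t+j}{j}\deg V$.
- **Bertini's theorem [15, §6].** Let $\psi$ be a morphism from a geometrically irreducible $G$ to projective space, with image of dimension greater than $c$. The preimage of a general linear space of codimension $c$ is geometrically irreducible of dimension $\dim G-c$.
- **Wiebe's lemma [16].** Let $g=(g_1,\dots,g_r)$ have an isolated zero at $p\in\mathbb A^r$, and write $g(z)=a(z)(z-p)$ with a polynomial matrix $a$. Then $\det a\neq0$ in $\mathcal O_p/(g)$.
- **Rado's theorem [17].** Finitely many sets of vectors have linearly independent representatives if, for every $i$, any $i$ of the sets span a space of dimension at least $i$.

We also have, for positive integers $N$ and $t$,

$$h_Z(Nt)\le N^mh_Z(t).\tag{2}$$

Indeed, $h_Z$ counts the standard monomials for a graded order. These are closed under division, and the map $\alpha\mapsto\lfloor\alpha/N\rfloor$ on exponents is at most $N^m$-to-one.

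### B. Varieties of Low Complexity

**Lemma 1.** *Over an algebraically closed field, let $p$ be an isolated point of a set $Z\subset\mathbb A^r$ defined by polynomials of degree at most $T$. Some polynomial of degree at most $r(T-1)$ equals $1$ at $p$ and vanishes on $Z\setminus\{p\}$.*

*Proof.* Take $r$ general linear combinations $g=(g_1,\dots,g_r)$ of the equations. They have an isolated zero at $p$. Let $A=\mathcal O_p/(g)$, in the variables $z$. Write $g(y)-g(z)=a(y,z)(y-z)$, where the entries of $a$ have degree at most $T-1$, and put $D=\det a$.

For $y\in Z$, Cramer's rule gives $D(y,z)(y_i-z_i)=0$ in $A$ for all $i$. If $y\ne p$, some $y_i-z_i$ is a unit, so $D(y,\cdot)=0$ in $A$. Wiebe's lemma gives $D(p,\cdot)\ne0$ in $A$. Choose a linear functional $\lambda$ on $A$ with $\lambda(D(p,\cdot))=1$. Then $y\mapsto\lambda(D(y,\cdot))$ is the required polynomial. ∎

**Lemma 2.** *Let $Z$ be the zero set of a subset of $\mathcal P_T$, where $T\ge1$, and let $\tau=8m^3T$.*

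*(a) Every union $W$ of $j$-dimensional components of $Z$ satisfies $h_W(\tau)\ge\tau^j\deg W/(2\,j!)$. Consequently, summing over all components of $Z$,*

$$\sum_V T^{\dim V}\deg V\lesssim h_Z(T).\tag{3}$$

*(b) For each component $V$ there is $J\in\mathcal P_{m\tau}$, not identically zero on $V$, such that $V$ is smooth wherever $J\neq0$.*

*Proof.* (a) Put $\delta=\deg W$ and $r=m-j$. Since $\mathbb F$ is perfect, we may count dimensions over $\overline{\mathbb F}$. Choose general affine coordinates $(u,y)\in\mathbb A^j\times\mathbb A^r$. The flat $u=0$ meets $W$ transversally in $\delta$ smooth points $p$, none of which lies on another component of $Z$. Lemma 1, applied in this flat, gives separators $\Delta_p(y)$ of degree at most $mT$ for these points.

Each completed local ring $\widehat{\mathcal O}_{W,p}$ equals $\overline{\mathbb F}[[u]]$. By Nakayama's lemma, the $\Delta_p$ form a basis of $\prod_p\widehat{\mathcal O}_{W,p}$ over this ring. Hence the polynomials $\Delta_pu^\alpha$ are linearly independent on $W$, and

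$$h_W(\tau)\ge\delta\tbinom{\tau-mT+j}{j}\ge\delta\tau^j/(2\,j!).$$

Summing over $j$ and using (2) gives (3).

(b) If $r=0$, take $J=1$. Otherwise keep the above notation with $W=V$. Let $I$ be the ideal of $V$, and let $N$ consist of those $f\in I\cap\mathcal P_\tau$ whose gradient vanishes on $V$.

The space $N$ maps to zero in $\prod_p\widehat{\mathcal O}_{\mathbb A^m,p}/I^2$. This product is a free $\overline{\mathbb F}[[u]]$-module of rank $(r+1)\delta$. Reduction modulo $u$ shows that the polynomials $\Delta_p^2$ and $\Delta_p^2(y_i-p_i)$ form a basis. They have degree at most $3mT$. Multiplying them by monomials in $u$ gives

$$\dim\mathcal P_\tau/N\ \ge\ (r+1)\delta\tbinom{\tau-3mT+j}{j}\ \ge\ (r+1)\big(1-\tfrac3{8m}\big)\delta\tbinom{\tau+j}{j}\ >\ r\,h_V(\tau).$$

Let $\rho$ be the rank, over $\mathbb F(V)$, of the gradients of $I\cap\mathcal P_\tau$. Their span projects injectively onto some $\rho$ coordinates. The corresponding partial derivatives embed $(I\cap\mathcal P_\tau)/N$ in $(\mathcal P_\tau|_V)^\rho$. Thus $\dim\mathcal P_\tau/N\le(1+\rho)h_V(\tau)$, which forces $\rho\ge r$. Take $J$ to be an $r\times r$ Jacobian minor that is nonzero on $V$. ∎

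### C. Constructing One Irreducible Curve

Intersecting hypersurfaces through the inputs can give a highly reducible curve, since a line containing many inputs lies in all of the hypersurfaces. We avoid this by letting the hypersurfaces be singular at the inputs. Below, $\operatorname{ord}_x f$ is the order of vanishing of $f|_V$ at a smooth point $x$.

**Lemma 3.** *Let $V$ be a variety of dimension $j\ge2$, and let $S$ be a finite set of smooth $\mathbb F$-points of $V$. Let $\mathcal L\subset\mathcal P_b$ be a subspace, and let $\mu_x\ge0$ be integers with $\operatorname{ord}_xf\ge\mu_x$ for all $f\in\mathcal L$ and $x\in S$. Suppose that for each $S'\subset S$, the subspace*

$$\{f\in\mathcal L:\operatorname{ord}_xf>\mu_x\text{ for all }x\in S'\}$$

*has codimension at least $|S'|$ in $\mathcal L$. Then $S$ lies on a usable curve of degree at most $(b+1)^{j-1}\deg V$.*

*Proof.* If $|S|\le1$, use a line. Assume $|S|\ge2$. Since $V$ has a smooth $\mathbb F$-point, it is geometrically irreducible and has dense $\mathbb F$-points.

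For an $\mathbb F$-rational tangent vector $\xi$ at $x$, let $\lambda_{x,\xi}(f)$ be the value at $\xi$ of the degree-$\mu_x$ term of $f$ at $x$. As $\mathbb F$ is infinite, these functionals all vanish on $f$ exactly when $\operatorname{ord}_xf>\mu_x$. Rado's theorem therefore gives vectors $\xi_x$ for which the $\lambda_{x,\xi_x}$ are independent on $\mathcal L$. Choose $f_x\in\mathcal L$ dual to them.

Let $G\subset V\times\mathbb P^{|S|-1}$ be the closure of the graph of $v\mapsto(f_x(v))_{x\in S}$. Along a formal arc in $V$ through $x$ with tangent $\xi_x$, the polynomial $f_x$ has order $\mu_x$, while every other $f_{x'}$ has larger order. Hence $G$ contains $p_x=(x,\mathbf e_x)$, where $\mathbf e_x$ is the coordinate point indexed by $x$.

Consider the linear system $\Lambda$ on $G$ consisting of the forms

$$F(v,z)=\sum_{x\in S}z_x\ell_x(v),\qquad \ell_x\in\mathcal P_1,\quad\ell_x(x)=0.$$

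At a common zero of $\Lambda$, $z_x\ne0$ forces $v=x$. So the base locus is exactly the finite set $\{p_x\}$.

Fix distinct $x,x'\in S$. Let $V^\circ\subset V$ be the dense open set of smooth points that lie off the line $xx'$ and at which all of the chosen polynomials are nonzero. Identify $V^\circ$ with its graph. For $v\in V^\circ$, the members of $\Lambda$ of the form $z_x\ell_x$ or $z_{x'}\ell_{x'}$ that vanish at $v$ have differentials spanning the cotangent space. Thus $\Lambda$ defines an immersion on $V^\circ$, and its image has dimension $j$.

Let $\Gamma\subset G$ be the zero set of general $F_1,\dots,F_{j-1}\in\Lambda$. By Bertini's theorem, $\Gamma\setminus\{p_x\}$ is a geometrically irreducible curve. By Krull's theorem, $\Gamma$ has no isolated points. Hence $\Gamma$ is an irreducible curve through all the $p_x$.

We can also arrange a smooth $\mathbb F$-point. The tuples $(v,F_1,\dots,F_{j-1})$ with $v\in V^\circ$ and all $F_i(v)=0$ form a vector bundle over $V^\circ$. This bundle has dense $\mathbb F$-points and dominates $\Lambda^{j-1}$. Choose an $\mathbb F$-point of it for which the $F_i$ are general and have independent differentials at $v$.

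The projection $C$ of $\Gamma$ to $V$ then contains $S$ and is smooth at $v$, so it is usable. On $V^\circ$ it is cut out by $j-1$ polynomials of the form $\sum_xf_x\ell_x\in\mathcal P_{b+1}$. Bézout's inequality bounds its degree. ∎

The next lemma chooses the multiplicities. It sends each point either to one curve or to a variety of lower dimension.

**Lemma 4.** *Let $V$ be a variety of dimension $j\ge1$, degree $\delta$ and complexity at most $T$. Every finite $X\subset V(\mathbb F)$ is covered by at most one usable curve, of degree $O(|X|/T+\delta T^{j-1})$, together with $(j-1)$-dimensional varieties of total degree $O(\delta T)$. If $V$ is itself a usable curve, the latter are not needed.*

*Proof.* Take $\tau$ and $J$ from Lemma 2. If $j=1$, then either $V$ is usable, or it has no smooth $\mathbb F$-point and $X\subset V\cap\{J=0\}$. So assume $j\ge2$.

Put $X_0=\{x\in X:J(x)\ne0\}$. Let $M$ be the least positive integer with

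$$M^{j-1}\delta\tau^j>2(j!)^2|X|,$$

and let $b=M(\tau+1)-1$. For $\mu\in\{0,\dots,M\}^{X_0}$, define

$$\mathcal L(\mu)=\{f\in\mathcal P_b:\operatorname{ord}_xf\ge\mu_x\text{ for all }x\in X_0\}.$$

Choose $\mu$ to maximize $\dim\mathcal L(\mu)+\sum_x\mu_x$. Split $X_0$ into $S=\{x:\mu_x<M\}$ and $R=\{x:\mu_x=M\}$.

By maximality, raising $\mu$ by one on a set $S'\subset S$ lowers the dimension by at least $|S'|$. Lemma 3 therefore puts $S$ on a usable curve of degree at most

$$\delta\big(M(\tau+1)\big)^{j-1}\lesssim\delta T^{j-1}+|X|/T.$$

Comparison with $\mu=0$ shows that $\mathcal L(\mu)$ has codimension at most $M|X|$ in $\mathcal P_b$. Take a maximal $\tau$-independent subset of $R$, with separators $g_x\in\mathcal P_\tau$. At each of its points choose affine-linear local coordinates $u_x=(u_{x,1},\dots,u_{x,j})$ on $V$.

The polynomials $g_x^Mu_x^\alpha$ with $|\alpha|<M$ lie in $\mathcal P_b$ and are independent modulo $\mathcal L(\mu)$. Indeed, in $\mathcal O_{V,x}/\mathfrak m_x^M$ those indexed by $x$ form a basis, and all the others vanish. Hence $h_R(\tau)M^j/j!\le M|X|$, and so

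$$h_R(\tau)\le\frac{j!\,|X|}{M^{j-1}}<\frac{\delta\tau^j}{2\,j!}\le h_V(\tau).$$

Some $g\in\mathcal P_\tau$ therefore vanishes on $R$ but not on $V$. The components of $V\cap\{gJ=0\}$ cover $X\setminus S$. They have dimension $j-1$ and total degree at most $(m+1)\tau\delta$. ∎

### D. The Covering Theorem

The varieties produced by Lemma 4 may have high complexity, so we cannot simply induct on dimension. Instead we allow the dimension to rise again, and track a weight that decreases.

**Theorem 1 (Covering by irreducible curves).** *Let $\mathbb F$ be perfect and large, and let $t\ge1$ and $1\le e\le m$ be integers. Suppose that a finite set $X\subset\mathbb F^m$ is covered by varieties $V$ with $\sum_V t^{\dim V}\deg V\le H$. Then $X$ is covered by*

- *$O(H/t^e)$ usable curves of total degree $O((|X|+H)/t)$, together with*
- *residual varieties $W$ of dimension less than $e$, with $\sum_Wt^{\dim W}\deg W=O(H)$.*

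*No residual varieties are needed if $\mathbb F$ is algebraically closed, $e=1$, and every given $V$ has positive dimension.*

*Proof.* Let $K$ be a large integer depending only on $m$. Put $T_i=K^{2(m-i)}t$, and give a variety $V$ of dimension $j$ the weight

$$\omega_t(V)=\deg V\prod_{i=1}^j(KT_i).$$

Below, $c$ is a constant depending on $m$ but not on $K$.

*Enlarging a variety.* Suppose $V$ has dimension $j$ and does not have complexity at most $T_j$. Let $Z$ be the zero set of all members of $\mathcal P_{T_j}$ that vanish on $V$. Then $V$ lies in a component $V'$ of $Z$ of dimension $j'>j$. Since $h_Z(T_j)=h_V(T_j)$, inequality (3) and Chardin's bound give

$$T_j^{j'}\deg V'\le c\,T_j^j\deg V.$$

For $i>j$ we have $KT_i\le T_j/K$, so $\omega_t(V')\le(c/K)\,\omega_t(V)$. Repeating this at most $m$ times, we place $V$ in a variety $\widetilde V$ of no greater weight and of complexity at most $T_{\dim\widetilde V}$.

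*Cutting a variety.* Apply Lemma 4 to $\widetilde V$, with $T=T_{\dim\widetilde V}$. The resulting lower-dimensional varieties have total $\omega_t$-weight at most $(c/K)\,\omega_t(V)$. Fix $K\ge2^{m+1}c$. Since $\omega_{2t}\le2^m\omega_t$, their total $\omega_{2t}$-weight is at most $\omega_t(V)/2$.

*Iteration.* Start with the given varieties, and run rounds $n=0,1,\dots$, using the scale $2^nt$ in round $n$. In each round, set aside the current varieties of dimension less than $e$ as residual. Assign every point that is still uncovered to one of the other current varieties containing it. Enlarge and cut each of those varieties, keep the curves, and pass the lower-dimensional varieties to the next round.

By induction, the varieties entering round $n$ have total $\omega_{2^nt}$-weight $O(2^{-n}H)$. Every weight is at least $1$, so the process stops. Round $n$ creates $O(2^{-n}H/t^e)$ curves, and by Lemma 4 their total degree is $O((|X|+H)/(2^nt))$. Its residual varieties contribute $O(2^{-n}H)$ to the sum in the statement. Summing over $n$ gives the three bounds.

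For the last assertion, cutting lowers the dimension by exactly one, and every irreducible curve over an algebraically closed field is usable. So no point is ever passed on as a variety. ∎

## IV. Worker Threshold of Multivariate Polynomials

### A. The Curve Cover Scheme

The scheme serves most inputs with the curves of Theorem 1. The residual inputs lie in low dimension, so a small subset determines $f$ on all of them. That subset is then processed in the same way.

**Input:** A finite set $X\subset\mathbb F^m$, an integer $1\le r\le m-1$, and a power of two $1\le t\le d$.

**Evaluation points:** Put $X_0=X$ and $t_i=t/2^i$. For $i=0,\dots,\log_2t$, apply Theorem 1 to $X_i$ with the cover $\{\mathbb A^m\}$, scale $t_i$, $H=t_i^m$ and $e=m-r$. Query $d\deg C+s+1$ distinct $\mathbb F$-points on each resulting curve $C$. Let $X_{i+1}$ be a maximal $d$-independent subset of the points of $X_i$ that these curves miss. Serve the final set by LCC.

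**Decoding:** Each curve $C$ returns more than $d\deg C$ values, which determine $f|_C$. Decode the final set by LCC. Then, for decreasing $i$, recover $f|_{X_i}$ linearly from $f|_{X_{i+1}}$ and the curves of stage $i$.

**Lemma 5.** *The curve cover scheme uses $O\big(d|X|/t+t^r(d^{m-r}+s)\big)$ workers.*

*Proof.* Stage $i$ uses $O(d|X_i|/t_i+dt_i^{m-1}+st_i^r)$ workers, and $dt_i^{m-1}\le t_i^rd^{m-r}$. Chardin's bound, applied to the residual varieties, gives

$$|X_{i+1}|\lesssim\sum_Wd^{\dim W}\deg W\lesssim t_i^m(d/t_i)^{m-r-1}=t_i^{r+1}d^{m-r-1}.$$

So each stage $i\ge1$ costs $O(t_i^r(d^{m-r}+s))$, and the final use of LCC costs $O(d^{m-r}+s)$. These terms sum geometrically because $r\ge1$. ∎

### B. Input Points on Parallel Flats

Consider inputs spread evenly over $t$ parallel lines in the plane. Giving each line its own redundancy costs at least $st$ workers. A single irreducible curve through all the inputs has degree at least $k/t$, and costs at least $dk/t$. The next lemma shows that this choice is unavoidable, even for lists that do not come from curves.

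**Lemma 6.** *Let $1\le r\le m$, and let $t$ be an integer with $1\le t\le d/8$. Let $U\subset\mathbb F^r$ be $(t-1)$-independent, let $B\subset\mathbb F^{m-r}$ be $\lfloor d/4\rfloor$-independent, and let $X=U\times B$ be nonempty. Then*

$$L(X)\ge\min\Big\{\frac{s|U|}{2},\ \frac{d|X|}{4t}\Big\}.$$

*Proof.* Suppose that a shorter list $Y$ is valid. Call $u\in U$ *light* if the flat $\Pi_u=\{u\}\times\mathbb F^{m-r}$ contains at most $s$ entries of $Y$. At least half of $U$ is light. Let $Y'$ consist of the entries that lie on none of the flats.

Let $p_u$ and $q_b$ be separators for $U$ and $B$ of the stated degrees. Write $z_1,\dots,z_r$ for the first $r$ coordinates. The polynomials $p_u\cdot(z_i-u_i)$ and $1-\sum_up_u$ have degree at most $t$, and their common zero set is $\bigcup_u\Pi_u$. Hence a general linear combination $g$ of them vanishes on every flat and at no entry of $Y'$.

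Let $P$ be the span of the products $p_uq_b$ with $u$ light and $b\in B$. Then $\dim P\ge|X|/2$, and every nonzero member of $P$ is nonzero at some input on a light flat.

Put $\ell=\lfloor d/(2t)\rfloor$. Since $(\ell+1)\dim P>|Y'|$, there are $f_0,\dots,f_\ell\in P$, not all zero, such that

$$f=f_0+gf_1+\dots+g^\ell f_\ell$$

vanishes on $Y'$. As $g$ has no zero on $Y'$, we may divide by a power of $g$ and assume $f_0\ne0$. Then $f(u,b)=f_0(u,b)\ne0$ for some input $(u,b)$ with $u$ light.

The polynomial $p_uf$ has degree at most $2t+d/4+d/2\le d$. It vanishes on $Y'$ and on every flat other than $\Pi_u$, so it is nonzero on at most $s$ entries of $Y$. It is also nonzero at $(u,b)$. This contradicts validity. ∎

### C. The Worker Threshold

Define

$$\Psi_j=(dk)^{1-1/j}(d^{m+1-j}+s)^{1/j},\qquad\Phi=\min\{ks,\Psi_1,\dots,\Psi_m\}.$$

**Theorem 2 (Worker threshold in fixed dimension).** *Let $\mathbb F$ be perfect and large, or finite of size at least a suitable $q_0(m,d,k,s)$. Then*

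$$w(d,k,s)\asymp s+\Phi,$$

*with constants depending only on $m$.*

*Proof.* First let $\mathbb F$ be perfect and large.

*Upper bound.* By (1), $w\lesssim ks$ and $w\lesssim d^m+s=\Psi_1$. For $1\le r\le m-1$, put $t_*=\big(dk/(d^{m-r}+s)\big)^{1/(r+1)}$, so that

$$\Psi_{r+1}=dk/t_*=t_*^r(d^{m-r}+s).$$

If $t_*<1$, then $w\le dk+s\le\Psi_{r+1}+s$. If $t_*>d$, then $\Psi_{r+1}\ge\Psi_1$. Otherwise apply Lemma 5 with the power of two in $(t_*/2,t_*]$. In every case $w\lesssim s+\Psi_{r+1}$.

*Lower bound.* By (1), $w\gtrsim s+\min\{k,d^m\}$. It remains to show $w\gtrsim\Phi$. If $k\ge d^m$, this follows from $\Phi\le\Psi_1$. So assume $k<d^m$, and put $\theta=dk/\Phi$. The inequalities $\Phi\le\Psi_{r+1}$ become

$$\Phi\le\theta^r(d^{m-r}+s)\qquad(0\le r\le m-1).\tag{4}$$

If $\theta>d/(8m)$, then $\Phi\lesssim k\lesssim w$. If $\theta<1$, then $dk<\Phi\le ks$, and (4) with $r=m-1$ gives $\Phi\le d+s\le2s$. We may therefore assume $1\le\theta\le d/(8m)$.

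Let $r$ be the largest integer in $\{0,\dots,m\}$ with $k\le2\theta^rd^{m-r}$. We claim that

$$s\theta^r\ge\Phi/2.\tag{5}$$

If $r=m$, then $s\theta^m\ge sk/2\ge\Phi/2$. If $r<m$, maximality gives $\Phi=dk/\theta>2\theta^rd^{m-r}$, and (5) follows from (4). When $r=0$, inequality (5) already finishes the proof.

For $r\ge1$, put $t=m\lfloor\theta\rfloor$ and $a=\lceil d/(4m)\rceil$. Choose $U$ inside a grid of side $\lfloor\theta\rfloor$ in $\mathbb F^r$, and $B$ inside a grid of side $a$ in $\mathbb F^{m-r}$, with

$$|U|=\min\{k,\lfloor\theta\rfloor^r\},\qquad|B|=\min\{\lfloor k/|U|\rfloor,\ a^{m-r}\}.$$

An $i$-dimensional grid of side $n$ is $i(n-1)$-independent, so Lemma 6 applies to $X=U\times B$. Clearly $|X|\le k$.

If $|B|=\lfloor k/|U|\rfloor$, then $|X|\ge k/2$. Otherwise $|U|=\lfloor\theta\rfloor^r$, and $|X|\gtrsim\theta^rd^{m-r}\ge k/2$. Hence $d|X|/t\gtrsim dk/\theta=\Phi$. Also $s|U|\gtrsim\Phi$, by (5) and $\Phi\le ks$. Lemma 6 gives $L(X)\gtrsim\Phi$.

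*Finite fields.* Fix $m,d,k,s$. Over every field, $w\le k(s+1)$. For each $n$, the assertion $w=n$ is a first-order sentence about the field. If infinitely many finite fields violated the bounds just proved, infinitely many would share one offending value $n$. By Łoś's theorem, a nonprincipal ultraproduct of these fields would also have $w=n$. That ultraproduct is perfect and large, a contradiction. ∎

**Remark 1.** For $s\le d$ we have $\Psi_j\asymp k(d^m/k)^{1/j}$, which is monotone in $j$. The threshold is then $\asymp s+\min\{ks,\ dk^{1-1/m},\ d^m\}$.

**Remark 2.** The results apply unchanged to inputs in an $m$-dimensional affine subspace of a larger space. An affine retraction onto that subspace takes valid lists to valid lists.

## V. Computational Locality of Specific Input Points

### A. Input Points in General Position

A set $X$ of $k$ points is in **general position** if $h_X(t)=\min\{k,\binom{m+t}{m}\}$ for all $t$.

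**Theorem 3.** *Over the fields of Theorem 2, every set $X$ of $k$ points in general position satisfies*

$$L(X)\asymp s+\min\{ks,\ dk^{1-1/m},\ d^m\}.$$

*Proof.* The set is $(t-1)$-independent for some $1\le t\lesssim k^{1/m}$. For $m\ge2$, apply Lemma 3 with $V=\mathbb A^m$, $\mathcal L=\mathcal P_{t-1}$ and $\mu=0$. It puts $X$ on a usable curve of degree at most $t^{m-1}$. For $m=1$, use the line itself. Together with (1), this proves the upper bound.

If $8t\le d$, Lemma 6 with $r=m$ gives $L(X)\gtrsim\min\{ks,dk^{1-1/m}\}$. Otherwise $d\lesssim k^{1/m}$, and $L(X)\ge h_X(d)\gtrsim d^m$. In both cases $L(X)>s$.

General position involves only the degrees $t<k$, so it is a first-order condition. The result transfers to finite fields as before. ∎

For example, take $m=2$, $k\le d$ and $s=\lceil d\sqrt k\rceil$. Inputs in general position need $\Theta(s)$ workers. The worst inputs, which lie on about $k^{1/4}$ parallel lines, need $\Theta(sk^{1/4})$.

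### B. Arbitrary Input Points

We now show that, when $s\le d$, no other structure in the inputs improves on curves and replication by more than a constant factor. Replacing $X$ by a maximal $d$-independent subset does not change $L(X)$, so the independence hypothesis below loses nothing.

**Theorem 4 (Optimality on every input set).** *Let $\mathbb F$ be algebraically closed, let $s\le d$, and let $X$ be $d$-independent. Then*

$$L(X)\asymp\min_C\big\{d\deg C+s\,|X\setminus C|\big\},$$

*where $C$ ranges over finite unions of irreducible curves, including the empty union.*

*Proof.* Each component $C'$ of $C$ can be served by $d\deg C'+s+1\le3d\deg C'$ workers. Replicating the remaining inputs gives the upper bound.

Conversely, let $Y$ be a valid list of length $n$. Then $|X|=h_X(d)\le n$. Put $T=\lceil d/m\rceil$, and let $Z$ be the zero set of all members of $\mathcal P_T$ that vanish on $Y$. Validity gives $X\subset Z$, and $h_Z(T)=h_Y(T)\le n$.

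Suppose $x\in X$ is isolated in $Z$. Lemma 1 gives a polynomial of degree at most $m(T-1)\le d$ that is nonzero at $x$ and vanishes at every other queried point. So $x$ occurs at least $s+1$ times in $Y$. There are at most $n/(s+1)$ such inputs.

The other inputs lie on positive-dimensional components $V$ of $Z$. By (3), these satisfy $\sum_VT^{\dim V}\deg V\lesssim n$. Theorem 1, with $t=T$ and $e=1$, covers those inputs by curves of total degree $O(n/d)$. Their union $C$ satisfies $d\deg C+s|X\setminus C|\lesssim n$. ∎

**Remark 3.** A set of $n$ distinct points has the *Cayley–Bacharach property* in degree $d$ if it is valid for itself with $s=1$. Over an algebraically closed field, the same proof puts every such set on a possibly reducible curve of degree $O_m(n/d)$. Banerjee [12] obtained the sharp leading constant when $d$ is sufficiently large in terms of the curve's degree. Our bound has a larger constant but needs no such restriction.

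### C. Byzantine Workers

A list tolerates $s$ stragglers and $\beta$ adversarial workers exactly when any two polynomials that differ on $X$ differ on more than $s+2\beta$ entries. This is Definition 1 with $s+2\beta$ in place of $s$. Theorems 2–4 therefore hold after this substitution, both in their hypotheses and in their bounds.

## VI. Conclusion

For polynomials in a fixed number of variables, over the fields of Theorem 2, we determined the order of the worker threshold in the locality-based model. It is governed by two costs of covering the inputs by curves: the total degree, paid $d$ times, and the number of irreducible components, paid $s$ times. Linear dependencies can lower the first cost while raising the second, which explains why general position is not always the worst case.

We leave open whether curves and replication are optimal on every input set when $s>d$. The best dependence on $m$ and the smallest sufficient field size also remain open.

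## References

[1] M. Rudow, K. V. Rashmi, and V. Guruswami, "A locality-based approach for coded computation," arXiv:2002.02440, 2020.

[2] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security and privacy," *AISTATS*, 2019.

[3] R. Cramer, C. Xing, and C. Yuan, "Efficient multi-point local decoding of Reed-Muller codes via interleaved codex," arXiv:1604.01925.

[4] D. Perrin, "Courbes passant par $m$ points généraux de $\mathbb P^3$," *Mém. Soc. Math. France*, 1987.

[5] E. Larson and I. Vogt, "Interpolation for Brill–Noether curves," *Forum Math. Pi*, 2023.

[6] M. Chardin, "Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique," *Bull. Soc. Math. France*, 1989.

[7] M. Chardin and P. Philippon, "Régularité et interpolation," *J. Algebraic Geom.*, 1999.

[8] M. N. Walsh, "The polynomial method over varieties," *Invent. Math.*, 2020.

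[9] J. Tidor, H.-H. H. Yu, and Y. Zhao, "Joints of varieties," *Geom. Funct. Anal.*, 2022.

[10] S. Boucksom, J.-P. Demailly, M. Păun, and T. Peternell, "The pseudo-effective cone of a compact Kähler manifold and varieties of negative Kodaira dimension," *J. Algebraic Geom.*, 2013.

[11] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," arXiv:1501.06419.

[12] I. Banerjee, "Error terms for the motives of discriminant complements and a Cayley-Bacharach theorem," arXiv:2403.07272.

[13] F. Pop, "Embedding problems over large fields," *Ann. of Math.*, 1996.

[14] J. Ax, "The elementary theory of finite fields," *Ann. of Math.*, 1968.

[15] J.-P. Jouanolou, *Théorèmes de Bertini et applications*, Birkhäuser, 1983.

[16] H. Wiebe, "Über homologische Invarianten lokaler Ringe," *Math. Ann.*, 1969.

[17] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, 1942.
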